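# Data-Efficient Quickest Change Detection with Dependent Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each sensor in a network decides from its own observations when to sleep, and a fusion center must detect a change at an unknown subset of the sensors. For independent sensors, Banerjee and Veeravalli showed that constraints on the pre-change duty cycles cost nothing to first order, under the criteria of both Lorden and Pollak. We solve both problems to first order for arbitrary dependence across sensors, when the unaffected sensors keep their joint distribution. Data efficiency now has a price, and there need not be a policy that is optimal for every affected subset. The achievable Lorden delays are given by a linear program, and the achievable Pollak delays by a periodic scheduling problem, which we solve in closed form when one sensor is unaffected. The two criteria differ at first order, by a factor that can approach two. We also find the optimal Lorden delay for an arbitrary change in the joint distribution, under a regularity condition on the pre-change law. Finally, for any finite family of changes, we give a necessary and sufficient condition for data efficiency to be free.

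## I. Introduction

Sensors that monitor the same structure or region usually share much of their noise. A sensor that is untouched by a change can then be very informative, because it measures the noise at the sensors that are affected. Yet nothing in its own data tells it that a change has occurred. If it sleeps to save energy and receives no feedback, it will keep sleeping when its observations are most needed. This paper determines the resulting limits on detection delay.

We use the minimax criteria of Lorden [3] and Pollak [4]. For independent sensors, local processing attains the centralized first-order delay [6], even if the affected subset is unknown [7]. Banerjee and Veeravalli [1], building on their DE-CuSum algorithm [2], showed that this remains true under any positive constraints on pre-change sampling and transmission.

The closest results for dependent sensors either have no sampling constraint or use central control. Fellouris and Sokolov [8] prove second-order optimality for correlated sensors when every observation is available. Chaudhuri, Fellouris and Tajer [9] allow dependence and a sampling constraint, but a controller that sees all collected data chooses the sensors. The same holds in the controlled sensing theory of [10]; see [11] for a recent survey. The lower bounds in those works use the most informative permitted action, which a central controller can learn to select. With local control and duty-cycle constraints that action is to wake every sensor, so these bounds do not register the constraints.

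Our results are as follows. Let $\alpha$ be the false alarm rate and $\beta_\ell$ the duty cycle allowed to sensor $\ell$. Let $\kappa$ be the set of sensors whose marginal law changes, and $D(S)$ the Kullback–Leibler divergence of the observations in a set $S$.

1. The optimal Lorden delay is asymptotic to $|\log\alpha|/\widehat D$, where $\widehat D$ is the maximum of $\mathbb E\,D(S\cup\kappa)$ over random sets $S$ with $\mathbb P(\ell\in S)\le\beta_\ell$. For an unknown outlying subset we find all simultaneously achievable delays (Theorem 5.1).
2. We find the corresponding region for Pollak's criterion (Theorem 6.1). When one sensor is unaffected, it should wake in periodic bursts of a specific length, of order $|\log\alpha|$.
3. For general changes, sensors that individually see no change can still coordinate through their correlations. This leads to an exact condition for attaining the centralized delay (Theorem 7.1).

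The main difficulty lies in the lower bounds. A duty cycle is a long-run average, and a policy may concentrate its samples in the short interval that decides the delay. Under Pollak's criterion this helps, and we measure the gain with a sharp inequality for two-colored intervals. Under Lorden's criterion we show that it does not help, by finding histories in which all unaffected sensors simultaneously expect to sample little.

## II. Data-Efficient Detection with Independent Sensors

In [1] the sensors are independent, and the density at each sensor $\ell\in\kappa$ changes from $f_{0,\ell}$ to $f_{1,\ell}$. Every sensor runs the DE-CuSum algorithm, and the fusion center adds the censored local statistics. With a threshold chosen using [7], both the Lorden and the Pollak delay are asymptotic to
$$
\frac{|\log\alpha|}{\sum_{\ell\in\kappa}D(f_{1,\ell}\|f_{0,\ell})}
$$
for every $\kappa$. This matches Lai's lower bound [5], which holds without constraints on sampling or transmission.

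To obtain lower bounds that depend on the constraints, one definition must be adjusted. In [1] the duty cycle is the limiting fraction of awake slots as time tends to infinity, irrespective of the stopping time. A policy that samples everything until a large fixed time, stops by that time and then sleeps has duty cycle zero in this sense. We therefore measure costs up to the alarm. Our algorithm satisfies the constraints in both senses.

## III. Problem Formulation for Dependent Sensors

Let $[L]=\{1,\dots,L\}$. The vectors $X_n=(X_{n,1},\dots,X_{n,L})$ are independent over $n\ge1$. They have law $P_0$ for $n<\gamma$ and law $P_\theta$ for $n\ge\gamma$, where $\theta$ is an unknown element of a finite set $\Theta$. We write $\mathbb P^\theta_\gamma$ for the resulting measure, and $\mathbb P_\infty$ if there is no change. All spaces are standard Borel.

We assume that $P_\theta\ll P_0$ and $P_\theta\ne P_0$. For $S\subseteq[L]$, let $P^S_\theta$ be the marginal on $S$. We assume that $z^S_\theta=\log(dP^S_\theta/dP^S_0)$ has finite variance under $P_\theta$, and denote its mean by $D_\theta(S)$. This is nondecreasing in $S$, and $D_\theta(\emptyset)=0$. Put
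$$
\kappa(\theta)=\{\ell:P^{\ell}_\theta\ne P^{\ell}_0\},\qquad g_\theta(S)=D_\theta(S\cup\kappa(\theta)).
$$
Sensors outside $\kappa(\theta)$ are called *unaffected*. In the **outlying-subset model**, the unaffected sensors have the same joint law under $P_\theta$ and $P_0$, for every $\theta$. This includes the model of [1], and mean shifts in noise with any spatial dependence. In this model $g_\theta(\emptyset)>0$.

A policy may use a seed $U$, shared at time zero, and fresh private coins. Let $S_n$ be the set of sensors that sample at time $n$. Whether $\ell\in S_{n+1}$, and what sensor $\ell$ transmits at time $n$, depend only on $U$ and on that sensor's coins and samples up to time $n$. These control laws are defined for all $n$. As in [1], there is no feedback and the content of a message is unrestricted. The alarm $\tau\ge 1$ is a stopping time of the seed and the messages, with $\mathbb E_\infty\tau<\infty$.

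Let $\mathcal I_n$ consist of the seed and of all coins and samples up to time $n$. Define
$$
\mathsf{WADD}_\theta=\sup_\gamma\operatorname*{ess\,sup}\mathbb E^\theta_\gamma[(\tau-\gamma)^+\mid\mathcal I_{\gamma-1}],\qquad
\mathsf{CADD}_\theta=\sup_\gamma\mathbb E^\theta_\gamma[\tau-\gamma\mid\tau\ge\gamma].
$$
The second supremum is over $\gamma$ with $\mathbb P_\infty(\tau\ge\gamma)>0$, and $\mathsf{CADD}_\theta\le\mathsf{WADD}_\theta$. The pre-change duty cycle and transmission cost are
$$
\mathsf{PDC}_\ell=\frac{\mathbb E_\infty\#\{k\le\tau:\ell\in S_k\}}{\mathbb E_\infty\tau},\qquad
\mathsf{PTC}_\ell=\frac{\mathbb E_\infty\#\{k\le\tau:\ell\text{ transmits at }k\}}{\mathbb E_\infty\tau}.
$$
Fix $\beta_\ell,\sigma_\ell\in(0,1]$. A policy is *admissible* if $\mathbb E_\infty\tau\ge1/\alpha$, $\mathsf{PDC}_\ell\le\beta_\ell$ and $\mathsf{PTC}_\ell\le\sigma_\ell$ for all $\ell$. Throughout, $A=|\log\alpha|$, limits are taken as $\alpha\to0$, and infima are over admissible policies.

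**Problem 3.1.** Find the vectors $t\in(0,\infty)^\Theta$ that are *WADD-achievable*, meaning that some admissible policies satisfy $\limsup\mathsf{WADD}_\theta/A\le t_\theta$ for all $\theta$ simultaneously.

**Problem 3.2.** Find the *CADD-achievable* vectors, defined in the same way.

We need two kinds of schedules. Let $\mathcal P$ be the set of distributions $p$ on subsets of $[L]$ with $p(\ell\in S)\le\beta_\ell$ for all $\ell$, and put
$$
\widehat D_\theta=\max_{p\in\mathcal P}\sum_Sp(S)g_\theta(S).\tag{1}
$$
A *cycle* is a periodic function $s$ from $\mathbb R$ to the subsets of $[L]$, with finitely many constant pieces per period. Let $d_\ell(s)$ be the fraction of time during which $\ell\in s$. Let
$$
T_\theta(s,v)=\inf\Big\{x:\int_v^{v+x}g_\theta(s(u))\,du\ge1\Big\},
$$
and let $T_\theta(s)$ be its average over $v$ in one period. Let $\mathcal C$ be the set of vectors $t$ such that, for every $\eta>0$, some cycle satisfies $d_\ell(s)\le\beta_\ell+\eta$ and $T_\theta(s)\le t_\theta+\eta$ for all $\ell,\theta$.

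## IV. The DE-Pilot Algorithm

A *rule* $\phi$ of order $n$ consists of one map $\phi_\ell$ per sensor, from $n$ observations of that sensor to $\{0,1\}$. Applied to $n$ i.i.d. vectors, it produces the random set $W=\{\ell:\phi_\ell=1\}$. Its duty cycles and information rates are
$$
d_\ell(\phi)=P_0^{\otimes n}(\ell\in W),\qquad r_\theta(\phi)=\int D_\theta(W)\,dP_\theta^{\otimes n}.
$$
Let $\mathcal R$ be the set of $R\in[0,\infty)^\Theta$ such that, for every $\eta>0$, some convex combination of rules has duty cycles at most $\beta_\ell+\eta$ and rates at least $R_\theta-\eta$. This set is compact and convex. Finding the possible laws of $W$ is a non-interactive simulation problem [12], with the same maps applied to several sources.

**Algorithm 4.1 (DE-Pilot).** Fix integers $n,B,B',N$, a threshold $c$, and a periodic sequence $\phi^1,\phi^2,\dots$ of rules of order $n$, which may depend on the seed. Divide time into blocks of $\bar B=n+B+B'$ slots. In block $j$:

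1. Every sensor takes the first $n$ observations, the *pilots*, and applies $\phi^j_\ell$. This determines a set $W_j$.
2. Each sensor in $W_j$ takes the next $B$ observations and sends them in one message. All other observations are skipped.
3. The fusion center computes the sum $\Lambda^\theta_j$ of $z^{W_j}_\theta$ over these $B$ slots. It updates $C^\theta_j=\max\{C^\theta_{j-1},0\}+\Lambda^\theta_j$, where $C_0^\theta=0$.
4. It stops at the end of the block if $\max_\theta C^\theta_j\ge c$ or $j=N$.

**Theorem 4.1.** *The following hold, with achievability by the DE-Pilot algorithm.*

*(a) If $R\in\mathcal R$ has positive coordinates, then $(1/R_\theta)_\theta$ is WADD-achievable.*

*(b) For each $p\in\mathcal P$, the vector $(\sum_Sp(S)g_\theta(S))_\theta$ lies in $\mathcal R$.*

*(c) In the outlying-subset model, every $t\in\mathcal C$ is CADD-achievable.*

*Proof.* Fix a small $\eta>0$. Consider sequences of rules of a fixed order $n$ and of period $O(A)$, whose duty cycles, averaged over a period, are at most $\beta_\ell+3\eta$. Set $B'=\lceil4\eta B/\min_\ell\beta_\ell\rceil$. Choose $B$, independently of $\alpha$, so large that
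$$
\frac{n+B(\beta_\ell+3\eta)}{\bar B}<\beta_\ell,\qquad\frac1B\le\sigma_\ell,\qquad\bar B=(1+O(\eta))B.\tag{2}
$$
Let $c=A+\log A$, and let $N$ be the least multiple of the period that is at least $2/\alpha$.

Under $\mathbb P_\infty$, the products $\prod_{j=i}^ke^{\Lambda^\theta_j}$, $k\ge i$, form a martingale of mean one. By the maximal inequality and a union bound over $i$ and $\theta$, the threshold is crossed within $N$ blocks with probability at most $|\Theta|Ne^{-c}=O(1/A)$. Thus $\mathbb P_\infty(\tau=N\bar B)\to1$. By (2), the policy is admissible for small $\alpha$.

Under $\mathbb P^\theta_\gamma$, given $\mathcal I_{\gamma-1}$, the blocks starting at or after $\gamma$ are independent. For these blocks $\Lambda^\theta_j$ has mean $Br_\theta(\phi^j)$ and bounded variance. Call a stretch of blocks *sufficient* if these means add up to at least $(1+\eta)A$. In both constructions below, every stretch of some length $O(A)$ is sufficient.

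Split the post-change blocks into successive minimal sufficient stretches, the first of length $J$. By Chebyshev's inequality, the sum of the $\Lambda^\theta_j$ over each stretch reaches $c$ with probability $1-o(1)$, independently of the other stretches. Hence, uniformly,
$$
\mathbb E^\theta_\gamma[(\tau-\gamma)^+\mid\mathcal I_{\gamma-1}]\le\bar BJ+o(A),\qquad
\mathbb P^\theta_\gamma(\tau-\gamma>\bar B(J+1)\mid\mathcal I_{\gamma-1})\to0.\tag{3}
$$

(a) Approximate the weights of a convex combination by rationals, and pad its rules to a common order. This gives a sequence of fixed period with average duty cycles at most $\beta_\ell+2\eta$ and average rates at least $R_\theta-2\eta$. Then $BJ\le(1+\eta)A/(R_\theta-2\eta)+O(1)$. Apply (3) and let $\eta\to0$ slowly.

(b) Each sensor has a consistent test of $P^\ell_0$ against the finitely many marginals $P^\ell_\theta$ that differ from it. Let $\phi[S]$ be the rule that wakes the sensors in $S$ and those whose test rejects. For large $n$,
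$$
d_\ell(\phi[S])\le\mathbb I\{\ell\in S\}+\eta,\qquad r_\theta(\phi[S])\ge(1-\eta)g_\theta(S).
$$
Now average over $p$.

(c) Take a cycle $s$ as in the definition of $\mathcal C$, with period $\omega$. Put $Q=\lceil(1+4\eta)\omega A/B\rceil$, and let $U$ be uniform on $[0,Q]$. Use the rules $\phi^j=\phi[s(v_j)]$, where $v_j=\omega(j+U)/Q$.

Approximation by Riemann sums shows that the average duty cycles are at most $\beta_\ell+2\eta+o(1)$. Since $(1-\eta)(1+4\eta)>1+\eta$, it also shows that the $\lceil QT_\theta(s,v_j)/\omega\rceil$ blocks starting at block $j$ are sufficient for small $\alpha$. As $v_j$ is uniform modulo $\omega$, (3) gives
$$
\mathbb E^\theta_\gamma(\tau-\gamma)^+\le(1+O(\eta))\,T_\theta(s)A+o(A).
$$
Divide by $\mathbb P_\infty(\tau\ge\gamma)$, which tends to one uniformly in $\gamma\le N\bar B$, and let $\eta\to0$ slowly. ∎

If a message may carry only one observation, the same proof applies whenever $\sigma_\ell\ge\beta_\ell$. None of the lower bounds below uses the transmission constraints.

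## V. The Optimal Delay under Lorden's Criterion

### A. Two reductions

We first use the familiar device of averaging over time with weights $\mathbb P_\infty(\tau>k)$.

**Lemma 5.1.** *For every admissible policy there are a distribution $p\in\mathcal P$ and a second, "restarted" policy such that, for all $n,S,\gamma,\theta$,*
$$
\mathbb P_\infty(\tau\le n)\le n\alpha,\qquad|\mathbb P_\infty(S_n=S)-p(S)|\le n\alpha,\tag{4}
$$
$$
\mathbb E^\theta_\gamma[(\tau-\gamma)^+\mid\mathcal I_{\gamma-1}]\le\mathsf{WADD}_\theta,\qquad\mathbb E^\theta_\gamma(\tau-\gamma)^+\le\mathsf{CADD}_\theta.\tag{5}
$$
*Here $\tau$, $S_n$ and $\mathcal I_n$ refer to the restarted policy, while $\mathsf{WADD}_\theta$ and $\mathsf{CADD}_\theta$ refer to the original one.*

*Proof.* Mark the original policy with tildes, and put $\mu=\mathbb E_\infty\tilde\tau$. Let $p(S)=\mathbb E_\infty\#\{k\le\tilde\tau:\tilde S_k=S\}/\mu$. The new seed is a time $k\ge0$ together with a history $h$, drawn from the probability measure $\mathbb P_\infty(\tilde\tau>k,\tilde{\mathcal I}_k\in dh)/\mu$. Continue the original policy from this history with fresh observations and coins, and set $S_n=\tilde S_{k+n}$ and $\tau=\tilde\tau-k$. Then
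$$
\mathbb P_\infty(\tau\le n)=\frac{\mathbb E_\infty\min\{\tilde\tau,n\}}\mu,\qquad
\mathbb P_\infty(S_n=S)=\frac{\mathbb E_\infty\#\{j:n\le j<\tilde\tau+n,\ \tilde S_j=S\}}\mu,
$$
which gives (4). A change at $\gamma$ for the new policy is a change at $k+\gamma$ for the old one, and this gives the first part of (5). For the second part,
$$
\mathbb E^\theta_\gamma(\tau-\gamma)^+=\frac1\mu\sum_{k\ge0}\mathbb E^\theta_{k+\gamma}(\tilde\tau-k-\gamma)^+
\le\frac{\mathsf{CADD}_\theta}\mu\sum_{k\ge0}\mathbb P_\infty(\tilde\tau\ge k+\gamma)\le\mathsf{CADD}_\theta.\qquad∎
$$

All our lower bounds are proved for the restarted policies, along a sequence $\alpha\to0$ on which $p$ converges. We denote the limit again by $p$. Put $G_\theta(\gamma,n)=\sum_{k=\gamma}^nD_\theta(S_k)$, with empty sums equal to zero. The next lemma is Lai's change-of-measure argument [5].

**Lemma 5.2.** *For fixed $C>0$ and $\varepsilon\in(0,1)$, uniformly in $\gamma$,*
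$$
\mathbb P^\theta_\gamma\big(\tau\le CA,\ G_\theta(\gamma,\tau)<(1-\varepsilon)A\big)\to0.
$$

*Proof.* The log-likelihood ratio of $\mathbb P^\theta_\gamma$ to $\mathbb P_\infty$ on $\mathcal I_n$ is $Z_n=\sum_{k=\gamma}^nz^{S_k}_\theta(X_k)$. By (4),
$$
\mathbb P^\theta_\gamma(\tau\le CA,\ Z_\tau\le(1-\varepsilon/2)A)\le e^{(1-\varepsilon/2)A}\,CA\alpha\to0.
$$
Under $\mathbb P^\theta_\gamma$, the process $Z_n-G_\theta(\gamma,n)$ is a martingale whose increments have bounded variance. By Kolmogorov's inequality, it exceeds $\varepsilon A/2$ by time $CA$ with probability $O(1/A)$. ∎

### B. Regular pre-change laws

Call $P_0$ *regular* if for every $\delta\in(0,1)$ there is $\psi(\delta)>0$ with the following property. For every $n$ and all $[0,1]$-valued functions $f_\ell$ of $n$ pre-change observations of sensor $\ell$,
$$
\mathbb Ef_\ell\ge\delta\ \text{ for all }\ell\quad\Longrightarrow\quad\mathbb E\prod_\ell f_\ell\ge\psi(\delta).
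$$
This is a weak form of reverse hypercontractivity [13]. The following cases are known, and the finite case uses the entropy approach of [14].

**Lemma 5.3.** *Product laws, nondegenerate Gaussian laws, and laws of full support on finite product alphabets are regular.*

*Proof.* For product laws take $\psi=\delta^L$.

For Gaussian laws we use [15, Theorem 1(ii)]. It states that if the covariance matrix dominates $c$ times its block diagonal part, then $\mathbb E\prod f_\ell\ge\prod(\mathbb Ef_\ell^c)^{1/c}$ for nonnegative $f_\ell$. The hypothesis holds with one $c\in(0,1]$ for all $n$. Since $f_\ell^c\ge f_\ell$, we may take $\psi=\delta^{L/c}$.

In the finite case let $m_0>0$ be the least mass of $P_0$. Given marginals $q_\ell$, put $e=\sum_\ell\|q_\ell-P_0^\ell\|_1$. If $e\le m_0$, then
$$
q=P_0+\sum_\ell(q_\ell-P^\ell_0)\otimes\bigotimes_{k\ne\ell}P^k_0
$$
is a coupling of them, and $D(q\|P_0)\le\chi^2(q\|P_0)\le e^2/m_0$. If $e>m_0$, any coupling has $D(q\|P_0)\le\log(1/m_0)$. By Pinsker's inequality, in both cases $D(q\|P_0)\le C\sum_\ell D(q_\ell\|P^\ell_0)$, with $C$ depending only on $P_0$.

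Let $Q_\ell$ be the law of the $n$ observations of sensor $\ell$ conditioned on $\{f_\ell\ge\delta/2\}$. This event has probability at least $\delta/2$. At each time step, couple as above the conditional laws of the $Q_\ell$ given their own pasts. By the chain rule, the resulting coupling $Q$ satisfies $D(Q\|P_0^{\otimes n})\le CL\log(2/\delta)$. It is supported on $\bigcap_\ell\{f_\ell\ge\delta/2\}$, so this event has $P_0^{\otimes n}$-probability at least $(\delta/2)^{CL}$. Take $\psi=(\delta/2)^{(C+1)L}$. ∎

### C. The lower bound

**Lemma 5.4.** *Fix $\theta$. Let $\Gamma_1,\dots,\Gamma_r$ be disjoint sets of sensors with $P^{\Gamma_j}_\theta=P^{\Gamma_j}_0$, and let $u_j\ge0$ be set functions such that*
$$
D_\theta(S)\le u(S):=\sum_{j=1}^ru_j(S\cap\Gamma_j)\quad\text{for all }S.
$$
*Assume either that $r=1$, or that $P_0$ is regular and each $\Gamma_j$ has at most one element. If $\limsup\mathsf{WADD}_\theta/A\le t$, then $t\sum_Sp(S)u(S)\ge1$.*

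*Proof.* For $r=1$ put $\psi(\delta)=\delta$. In the other case we may assume that $\psi(\delta)\le\delta$. Fix $\varepsilon\in(0,1)$ and an integer $m\ge1$. Set
$$
\Delta=\lceil\varepsilon A\rceil,\quad n_i=i\Delta,\quad M=n_m,\quad A'=(1-\varepsilon)A,\quad\rho=\frac{A'}{\mathsf{WADD}_\theta+\Delta}.
$$
Note that $\rho M\le mA$.

*Step 1: a potential.* For $0\le i\le m$, let
$$
\Psi_{i,j}=\mathbb E_\infty\Big[\sum_{k=n_i+1}^Mu_j(S_k\cap\Gamma_j)\Bigm|\mathcal I_{n_i}\Big],\qquad\Psi_i=\sum_j\Psi_{i,j}.
$$
The sensors in $\Gamma_j$ use only the seed, their coins and their observations, whose law does not change. Hence $\Psi_{i,j}$ is a function of $U$ and the local information of $\Gamma_j$. The same function is the conditional expectation under every $\mathbb P^\theta_\gamma$, and its law given $U$ does not depend on $\gamma$.

*Step 2: histories of low potential.* Let $\delta_0=1/2$ and $\delta_{i+1}=\psi(\delta_i)/(2rm^3)$. These numbers decrease and do not depend on $\alpha$. Let $q_{i,j}$ be a $\delta_i$-quantile of $\Psi_{i,j}$ given $U$, so that
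$$
\mathbb P(\Psi_{i,j}<q_{i,j}\mid U)\le\delta_i\le\mathbb P(\Psi_{i,j}\le q_{i,j}\mid U).
$$
Put $q_i=\sum_jq_{i,j}$ and $E_i=\{\Psi_{i,j}\le q_{i,j}\text{ for all }j\}$. Then $\mathbb P_\infty(E_i\mid U)\ge\psi(\delta_i)$. For $r>1$ this follows from regularity, after integrating out the private coins.

For $i<m$ consider a change at $\gamma=n_i+1$, which does not alter the probability of $E_i$. Define
$$
F_i=\{\tau\le M,\ G_\theta(\gamma,\tau)<A'\}\cup\{\Psi_{k,j}<q_{k,j}\text{ for some }k>i\text{ and some }j\}.
$$
Given $U$, the second event has probability at most $mr\delta_{i+1}=\psi(\delta_i)/(2m^2)$. Call a seed *good* if the first event satisfies the same bound for every $i<m$. By Lemma 5.2 and Markov's inequality, the seed is good with probability tending to one. For good seeds,
$$
\mathbb P^\theta_{n_i+1}(F_i\mid U,E_i)\le m^{-2}.\tag{6}
$$

*Step 3: backward induction.* We claim that for good seeds
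$$
q_i\ge\rho(M-n_i)-A'-(m-i)A/m.\tag{7}
$$
This is clear for $i=m$. Suppose it holds for all indices above $i$, and let $\gamma=n_i+1$. Let $I$ be the least $k\in\{i+1,\dots,m\}$ with $n_k\ge\tau$, or $m$ if there is none. Then $n_I-n_i\le(\tau-\gamma)^++\Delta$. Moreover,
$$
\sum_{k=\gamma}^{n_I}u(S_k)+\Psi_I\ \ge\ \rho(M-n_I)-(m-i-1)A/m-\rho M\,\mathbb I_{F_i}.\tag{8}
$$
Indeed, on $F_i$ and on $\{\tau>M\}$ the right side is nonpositive. Otherwise the sum is at least $G_\theta(\gamma,\tau)\ge A'$ and $\Psi_I\ge q_I$, so the induction hypothesis applies.

By optional stopping, the left side of (8) has conditional mean $\Psi_i$ given $\mathcal I_{n_i}$ under $\mathbb P^\theta_\gamma$. On $E_i$ we have $\Psi_i\le q_i$. Taking expectations given $U$ and $E_i$, and using (5) and (6), we get
$$
q_i\ge\rho(M-n_i)-\rho(\mathsf{WADD}_\theta+\Delta)-(m-i-1)A/m-A/m.
$$
This is (7).

*Step 4: conclusion.* Each $\Psi_{0,j}$ is a function of $U$. Hence $\Psi_0=q_0\ge\rho M-2A$ for good seeds, while $\Psi_0\ge0$ always. By (4), $\mathbb E\Psi_0/M\to\sum_Sp(S)u(S)$. Therefore
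$$
\sum_Sp(S)u(S)\ge\frac{1-\varepsilon}{t+\varepsilon}-\frac2{m\varepsilon}.
$$
Let $m\to\infty$ and then $\varepsilon\to0$. ∎

**Theorem 5.1.**

*(a) In the outlying-subset model, with arbitrary $P_0$, a vector $t$ is WADD-achievable if and only if there is one $p\in\mathcal P$ such that*
$$
t_\theta\sum_Sp(S)\,D_\theta(S\cup\kappa(\theta))\ge1\quad\text{for all }\theta.
$$

*(b) If $P_0$ is regular, then for an arbitrary post-change law $P_\theta$,*
$$
\inf\mathsf{WADD}_\theta\sim|\log\alpha|/\widehat D_\theta.
$$

*(c) If $P_0$ is a product law, then one family of policies attains the delay in (b) for all $\theta$ simultaneously.*

*Proof.* Achievability in (a) and (b) follows from Theorem 4.1(a) and (b). For necessity in (a), apply Lemma 5.4 to each $\theta$ with $r=1$, $\Gamma_1=[L]\setminus\kappa(\theta)$ and $u=g_\theta$. The distribution $p$ does not depend on $\theta$.

For the lower bound in (b), write $\kappa=\kappa(\theta)$. Linear programming duality for (1) gives $\lambda_0\ge0$ and $\lambda_\ell\ge0$, $\ell\notin\kappa$, such that
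$$
g_\theta(S)\le\lambda_0+\sum_{\ell\in S\setminus\kappa}\lambda_\ell\quad\text{for all }S\tag{9}
$$
and $\lambda_0+\sum_{\ell\notin\kappa}\lambda_\ell\beta_\ell=\widehat D_\theta$. Apply Lemma 5.4 with $u$ equal to the right side of (9). Use one group for each unaffected sensor, and an empty group for $\lambda_0$.

For (c), if $P_0$ is a product law and $\ell\notin S$, then
$$
D_\theta(S\cup\{\ell\})-D_\theta(S)=D_\theta(\{\ell\})+I_\theta(X_\ell;X_S),
$$
where $I_\theta$ is mutual information under $P_\theta$. This increment is nondecreasing in $S$, so the greedy argument for supermodular functions [16] applies. Starting from $\kappa$, add the unaffected sensors in order of decreasing $\beta_\ell$. Let $\lambda_\ell$ be the increment of $D_\theta$ when $\ell$ is added, and let $\lambda_0=D_\theta(\kappa)$. Then (9) holds, with equality when $S\setminus\kappa$ is an initial segment of this order. Hence the law of $\{\ell:\beta_\ell\ge\xi\}$, with $\xi$ uniform on $[0,1]$, attains the maximum in (1). This law does not depend on $\theta$, so Theorem 4.1 applies. ∎

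For independent sensors $g_\theta$ is constant, and part (a) recovers the first-order result of [1].

## VI. The Optimal Delay under Pollak's Criterion

The closed form below rests on the following inequality. A shifting argument of a similar kind is used for two-colored powers of paths in [17].

**Lemma 6.1.** *Partition a bounded interval into finitely many runs, colored slow or fast, of total lengths $X$ and $Y$ respectively. Let $H$ be the area of $\{(x,y):x\text{ slow},\ y\text{ fast},\ 0<y-x<1\}$. Then*
$$
H\le h(X,Y):=X+Y-\sqrt{X^2+Y^2}.
$$

*Proof.* The function $h$ is nondecreasing in each argument, and it is superadditive by the triangle inequality. We use induction on the number of runs. An initial fast run or a final slow run can be deleted without changing $H$. So let the interval start at $0$, with alternating slow and fast runs of lengths $x_1,y_1,\dots,x_k,y_k$.

Suppose that $k=1$. Shortening a run to length one does not change $H$, so assume $X,Y\le1$. Put $\nu=\sqrt{X^2+Y^2}$. If $X+Y\le1$, then $H=XY=h(X,Y)(X+Y+\nu)/2\le h(X,Y)$. If $X+Y\ge 1$, then
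$$
H=XY-\tfrac12(X+Y-1)^2=h(X,Y)-\tfrac12(1-\nu)^2.\tag{10}
$$

Now let $k\ge2$. We make two moves, which preserve $X$ and $Y$ and do not decrease $H$. If a run disappears, the induction hypothesis applies.

First, if $x_1+y_1<1$, move an initial piece of length $\min\{x_2,1-x_1-y_1\}$ from the second slow run to the end of the first. Each moved point shifts left by $y_1$. It gains the whole first fast run as partners, and loses later partners of measure at most $y_1$. No other slow point loses partners. We may thus assume that $x_1+y_1\ge1$.

Second, if $y_1+x_2<1$, move an initial piece of length $\min\{y_2,1-y_1-x_2\}$ from the second fast run to the end of the first. A moved point has old position $y\in[1+x_2,1+x_1]$ and new position $y-x_2$. Both before and after the move, its slow partners have measure $x_1+x_2+1-y$. The second slow run moves closer to all later fast points, so no other fast point loses partners. We may thus assume that $y_1+x_2\ge1$.

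No counted pair now links the first two runs to the others. The case $k=1$, the induction hypothesis and superadditivity complete the proof. ∎

**Theorem 6.1.** *Consider the outlying-subset model, with arbitrary $P_0$.*

*(a) A vector $t$ is CADD-achievable if and only if $t\in\mathcal C$.*

*(b) Fix $\theta$, and let $a=D_\theta(\kappa(\theta))$, $b=D_\theta([L])$ and $R=\widehat D_\theta$. Suppose that $a<b$. Define $\lambda$ by $R=(1-\lambda)a+\lambda b$, and put $\nu=\sqrt{(1-\lambda)^2a^2+\lambda^2b^2}$. Then*
$$
\inf\mathsf{CADD}_\theta\ \ge\ \frac{|\log\alpha|}R\Big[1-\frac12\Big(\frac1a-\frac1b\Big)^2(R-\nu)^2\Big](1+o(1)).\tag{11}
$$
*Equality holds if (1) has a maximizer under which the unaffected sensors are either all awake or all asleep. In particular, equality holds with $\lambda=\beta_\ell$ when $\ell$ is the only unaffected sensor.*

*Proof.* (a) Sufficiency is Theorem 4.1(c). For necessity, fix $\varepsilon\in(0,1)$ and a large $m$. Put $A'=(1-\varepsilon)A$, $M=\lceil mA\rceil$ and $a_*=\min_\theta g_\theta(\emptyset)>0$. Let
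$$
N_\theta(\gamma)=\min\Big\{n:\sum_{k=\gamma}^{\gamma+n-1}g_\theta(S_k)\ge A'\Big\}\le\lceil A/a_*\rceil.
$$
This variable depends only on the schedule of the unaffected sensors. It therefore has the same law under $\mathbb P^\theta_\gamma$ and $\mathbb P_\infty$.

If $\tau-\gamma+1<N_\theta(\gamma)$, then $G_\theta(\gamma,\tau)<A'$ and $\tau\le\gamma+\lceil A/a_*\rceil$. By Lemma 5.2 and (5), uniformly in $\gamma\le M$,
$$
\mathbb E_\infty N_\theta(\gamma)\le\mathsf{CADD}_\theta+o(A).
$$

Draw $S_1,\dots,S_M$ under $\mathbb P_\infty$. Let $s$ be the random cycle that holds each of these sets in turn for time $1/A'$. If $v$ lies in the $\gamma$th piece and $\gamma+\lceil A/a_*\rceil\le M$, then $T_\theta(s,v)\le(N_\theta(\gamma+1)+1)/A'$. The remaining pieces form a fraction $O(1/m)$ of the period, and $T_\theta(s,v)\le1/a_*$ everywhere. Together with (4), this gives
$$
\mathbb E\,T_\theta(s)\le\frac{t_\theta}{1-\varepsilon}+O(1/m)+o(1),\qquad\mathbb E\,d_\ell(s)\le\beta_\ell+o(1).
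$$

The closure of the set of vectors $((T_\theta(s))_\theta,(d_\ell(s))_\ell)$, over all cycles, is convex. To see this, concatenate many periods of one cycle with many periods of another. The junctions have a vanishing effect because $T_\theta(s,v)\le1/a_*$. Hence the vector of expectations above lies in this closure. Taking $\alpha$, $1/m$ and $\varepsilon$ small shows that $t\in\mathcal C$.

(b) Apply (a) with $\Theta=\{\theta\}$. For a cycle with duty cycles at most $\beta_\ell+\eta$, the rate $r(v)=g_\theta(s(v))$ lies in $[a,b]$ and has mean at most $R+O(\eta)$. The expression in (11) is continuous in $R$, so it is enough to bound the average of $T_\theta(s,v)$ for rate functions of mean at most $R$.

Raising $r$ can only lower this average, so let the mean be exactly $R$. Next, replace each constant piece of $r$ by a rapid alternation of $a$ and $b$ with the same mean. Since $a>0$, this changes the average by an arbitrarily small amount. We may therefore assume that $r=b$ on a fraction $\lambda$ of the period $\omega$, and that $r=a$ elsewhere.

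Use the information coordinate $x=\int_0^vr$, and put $f(x)=1/r(v)$. Call $x$ slow if $r=a$ and fast if $r=b$. In one period these sets have lengths $X=\omega(1-\lambda)a$ and $Y=\omega\lambda b$. The average delay equals
$$
\frac1\omega\int_0^{\omega R}\!\!\int_x^{x+1}f(x)f(y)\,dy\,dx
=\frac1\omega\int_0^{\omega R}f^2-\frac1{2\omega}\int_0^{\omega R}\!\!\int_x^{x+1}(f(x)-f(y))^2\,dy\,dx.
$$
The first term on the right is $(1-\lambda)/a+\lambda/b$. Apply Lemma 6.1 to a growing number of periods. It shows that slow–fast pairs have area at most $h(X,Y)=\omega(R-\nu)$ per period. By reflection, the same is true of fast–slow pairs. The average delay is thus at least
$$
\frac{1-\lambda}a+\frac\lambda b-\Big(\frac1a-\frac1b\Big)^2(R-\nu).
$$
This is the constant in (11), because
$$
\frac{1-\lambda}a+\frac\lambda b=\frac1R+\Big(\frac1a-\frac1b\Big)^2\frac{R^2-\nu^2}{2R}.
$$

Under the condition for equality, the unaffected sensors may all be awake for a fraction $\lambda$ of the time. Let them wake in a single burst in each period, with $\omega=1/\nu$. Then $X^2+Y^2=1$, so $X,Y\le1\le X+Y$. Only adjacent runs contribute pairs of different colors, and (10) shows that the bound is attained. ∎

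The optimal schedule in the case of equality has a period of about $|\log\alpha|/\nu$ slots and a random phase. Pollak's criterion averages over the phase, whereas Lorden's takes the worst one.

The bracket in (11) is then the ratio of the two optimal delays. It is strictly less than one when $0<\lambda<1$. It is always at least $1/2$, because $R-\nu\le(1-\lambda)a$. As $a/b\to0$ it tends to $1-(1-\lambda)^2/2$, so the factor two cannot be improved.

## VII. Arbitrary Families of Changes

We now drop both regularity and the outlying-subset assumption. We say that data efficiency is *free* if the centralized delays $(1/D_\theta([L]))_\theta$ are achievable. Put $R^*=\max_{R\in\mathcal R}\min_\theta R_\theta$. This is positive, since all sensors may be awake together for a fraction $\min_\ell\beta_\ell$ of the time.

**Theorem 7.1.**

*(a) Under either criterion, data efficiency is free if and only if $(D_\theta([L]))_\theta\in\mathcal R$.*

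*(b) The infimum of the numbers $x$ for which admissible policies can satisfy $\sup_{\gamma,\theta}\mathbb P^\theta_\gamma(\tau-\gamma>xA\mid\tau\ge\gamma)\to0$ is $1/R^*$.*

*(c) The minimax expected delays satisfy*
$$
\frac{A}{2R^*}(1+o(1))\le\inf\max_\theta\mathsf{CADD}_\theta\le\inf\max_\theta\mathsf{WADD}_\theta\le\frac A{R^*}(1+o(1)).
$$

*Proof.* All achievability claims follow from Theorem 4.1(a) and (3).

For the converses, use the restarted policy and a change at time $1$. Given the seed and the coins, $S_k$ is the output of a rule of order $k-1$. Average over the seed, the coins and $k\le n$, where $n=O(A)$. By (4), the averaged duty cycles are at most $\beta_\ell+o(1)$. Hence
$$
\text{every limit point of }\big(\mathbb E^\theta_1G_\theta(1,n)/n\big)_\theta\text{ lies in }\mathcal R.\tag{12}
$$

(a) Write $b_\theta=D_\theta([L])$, and suppose that $\mathsf{CADD}_\theta\le(1+o(1))A/b_\theta$ for all $\theta$. Since $G_\theta(1,\tau)\le b_\theta\tau$, Lemma 5.2 shows that $\tau\ge(1-\varepsilon)A/b_\theta$ with probability tending to one, for each $\varepsilon>0$. With (5), this forces $\tau/A\to1/b_\theta$ in $\mathbb P^\theta_1$-probability.

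Lemma 5.2 now gives $A^{-1}\sum_{k\le\tau}(b_\theta-D_\theta(S_k))\to0$ in probability. The summands are nonnegative and bounded. Thus $\mathbb E^\theta_1G_\theta(1,n)/n\to b_\theta$ for $n=\lfloor A/(2\max_\theta b_\theta)\rfloor$, and (12) applies.

(b), (c) By the minimax theorem, there is a probability vector $\pi$ with $\sum_\theta\pi_\theta R_\theta\le R^*$ for all $R\in\mathcal R$. By Lemma 5.2 and Markov's inequality,
$$
\mathbb P^\theta_1(\tau\le xA)\le\frac{\mathbb E^\theta_1G_\theta(1,\lfloor xA\rfloor)}{(1-\varepsilon)A}+o(1).
$$
Using (12), we obtain
$$
\limsup\sum_\theta\pi_\theta\mathbb P^\theta_1(\tau\le xA)\le xR^*\quad\text{for all }x>0.\tag{13}
$$
If the original policy satisfies the condition in (b), the averaging that proved (5) gives $\mathbb P^\theta_1(\tau-1>xA)\to0$ for the restarted policy. Then (13) forces $x\ge1/R^*$. Finally, (13) and Fatou's lemma give
$$
\liminf\sum_\theta\pi_\theta\frac{\mathbb E^\theta_1\tau}A\ge\int_0^{1/R^*}(1-xR^*)\,dx=\frac1{2R^*},
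$$
and (5) yields (c). ∎

The set $\mathcal R$ can be strictly larger than what prearranged schedules and local tests provide. Take sensors $0,1,2,3$, each with $\beta_\ell=1/2$. Under $P_0$, sensor $0$ sees a uniformly chosen pair $J=\{i<j\}\subset\{1,2,3\}$ and a bit $\zeta_0$. Sensors $i$ and $j$ see $(\xi,\zeta)$ and $(1-\xi,\zeta)$, and the remaining sensor sees two further bits. The bits $\zeta_0,\xi,\zeta$ and the two further bits are fair and independent. For each pair $\theta$, let $P_\theta=P_0(\,\cdot\mid J=\theta,\ \zeta_0=\zeta)$.

Only sensor $0$ is affected, and $g_\theta(S)=\log3+\mathbb I\{S\cap\theta\ne\emptyset\}\log2$. Under any $p\in\mathcal P$, a pair is fully asleep at least as often as it is fully awake. At most two of the three pairs can be split at once, so some pair is fully asleep with probability at least $1/6$.

Suppose instead that sensors $1,2,3$ wake exactly when the first bit of their pilot is $1$, while sensor $0$ uses its local test. Then one member of $\theta$ is always awake under $P_\theta$. Data efficiency is therefore free, although none of these three sensors can detect any change.

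## VIII. Numerical Results

We evaluate the formulas for a change from $\mathcal N(0,\Sigma)$ to $\mathcal N(\mu_\theta,\Sigma)$, with $\Sigma$ invertible. Here
$$
D_\theta([L])-D_\theta([L]\setminus\{\ell\})=\frac{(\Sigma^{-1}\mu_\theta)_\ell^2}{2(\Sigma^{-1})_{\ell\ell}}.
$$
Under any rule, an unaffected sensor is awake with the same probability before and after the change. So if every $\beta_\ell<1$, Theorem 7.1(a) shows that data efficiency is free exactly when each $\Sigma^{-1}\mu_\theta$ vanishes outside the support of $\mu_\theta$.

Consider two sensors with unit variances and squared correlation $0.9$, and a mean shift of $\sqrt2$ at sensor $1$. Then $a=1$ and $b=10$. The table gives the coefficients of $|\log\alpha|$.

| $\beta_2$ | Sensor 1 alone | Optimal WADD | Optimal CADD | Centralized |
|---|---|---|---|---|
| 0.1 | 1 | 0.526 | 0.461 | 0.1 |
| 0.2 | 1 | 0.357 | 0.297 | 0.1 |
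| 0.5 | 1 | 0.182 | 0.165 | 0.1 |

With feedback the last column is attainable, by running the DE-CuSum algorithm of [2] on the vector of observations. The gap is therefore the price of local control.

Next take three sensors with unit variances, common correlation $\varrho\in(0,1)$ and $\beta_\ell=1/2$. Suppose that one unknown sensor undergoes a shift of $\sqrt2$. With $k$ other sensors awake, the information is
$$
I_k=\frac{1+(k-1)\varrho}{(1-\varrho)(1+k\varrho)},
$$
which is increasing and strictly concave in $k$. If the outlier is known, the other two sensors should alternate, and $\widehat D_\theta=I_1$.

If the outlier is unknown, at most two of the three pairs can be split at once. Theorem 5.1(a) then gives the minimax rate $(I_0+4I_1+I_2)/6<I_1$, attained by the uniform law on the six sets of size one or two. Thus no policy is first-order optimal under Lorden's criterion for every outlier.

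## IX. Conclusions

We determined all first-order achievable delays for data-efficient detection of an unknown outlying subset, under both minimax criteria and for arbitrary dependence across sensors. For independent sensors, data efficiency is free, one policy is optimal for all subsets, and the two criteria agree. Each of these properties fails for correlated Gaussian noise. For regular pre-change laws we also found the optimal Lorden delay for any given post-change law.

Two questions remain open. We solved the scheduling problem for Pollak's criterion explicitly only in the case of equality in Theorem 6.1(b). Also, when several changes are possible and they alter the joint law of the unaffected sensors, Theorem 7.1 determines the minimax expected delay in general only within a factor of two.
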